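# No-Substitution $k$-means Clustering with One Bit of Memory Beyond the Set of Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In no-substitution $k$-means clustering, points arrive in arbitrary order, and each must be irrevocably taken as a center or discarded. Bhattacharjee and Imola (2021) gave a 9-approximation that selects $O(k\log k\log^2 n\cdot L)$ centers, where $L=\text{Lower}_{9,k}(X)$ is, up to a constant, a lower bound for the worst ordering of the input $X$. Their algorithm keeps $\tilde O(k)$ words in addition to its centers.

We determine how far this auxiliary memory can be reduced, counting everything that is kept between arrivals other than the unordered set of centers. For every $k\ge2$, *one bit* suffices for a $(2+\epsilon)$-approximation with $O(\epsilon^{-3}k\log^2 n\cdot L)$ centers. For fixed $k\geq 2$, that bit is also necessary. On an explicit family of streams on the line, with repeated points and unbounded aspect ratio, every constant-factor approximation without auxiliary memory selects $\Omega(L^{k/(k-1)})$ centers, and exceeds $L$ by a factor polynomial in $n$. We show that the exponent $k/(k-1)$ is exact.

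**Keywords:** $k$-means; no-substitution clustering; memoryless algorithms; lower bounds.

## 1. Introduction

A no-substitution clustering algorithm reads a stream of unknown length and decides, as each point arrives, whether that point becomes a center. No decision can be revised. The chosen centers should have cost within a constant factor of the optimal $k$-means cost, and there should be few of them.

How few is possible depends on the data. Bhattacharjee and Moshkovitz (2021) identified the obstacle: a sequence of points, each much farther from its predecessors than the scale at which those predecessors form $k-1$ clusters. The length $\text{Lower}_{\alpha,k}(X)$ of the longest such sequence is, up to a constant, a lower bound on the number of centers under the worst ordering of $X$. They matched it up to factors of $k$ and $\log n$ by storing the whole stream. Bhattacharjee and Imola (2021) then added a third criterion, the memory used in addition to the centers. They obtained near-optimal center complexity while storing only $k$ further points and $O(k)$ numbers.

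We ask how much of that memory is needed. The selected centers already record something about the stream, so one might hope that none is. We find that every stored point and every counter can be removed, and that the algorithm need not even know how many points have arrived. One bit, however, cannot be removed when $k\ge2$ is fixed and streams may repeat points.

### 1.1. Summary of Our Results

Between arrivals, a *$b$-bit algorithm* retains its unordered set $S$ of centers and $b$ further bits. It is *stateless* if $b=0$. We write $\mathcal L(X,S)$ for the cost of $S$ and $\mathcal L_k(X)$ for the optimal cost. Full definitions are in Section 2. Our first result concerns OneBitCluster (Algorithm 1).

**Theorem 1** *Let $k\ge2$ and $0<\epsilon\le1$. On every stream $X$ of $n\ge 2$ points, Algorithm 1 satisfies the following.*

1. *(Approximation Factor) $\mathcal L(X,S)\le(2+\epsilon)\mathcal L_k(X)$ with probability at least $0.95$.*
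2. *(Center Complexity) $|S|=O(\epsilon^{-3}k\log^2n\cdot\text{Lower}_{9,k}(X))$ with probability at least $0.99$.*
3. *(Auxiliary Memory) Between arrivals, it retains only the set $S$ and one bit.*

The factor 2 cannot be lowered, by a standard example. If $X$ consists of $n\ge k$ orthonormal vectors, then $\text{Lower}_{9,k}(X)=k$ and $\mathcal L_k(X)<n$, while every unselected point costs at least 2. Any factor $\alpha<2$ therefore requires $(1-\alpha/2)n$ centers.

Our second result shows that the memory cannot be lowered either.

**Theorem 2** *Let $k,m\ge2$ be integers and let $\alpha\ge1$. There is a stream $X$ of $n=O(\alpha k^2m^{k+1}\log^2m)$ real numbers, with repetitions, such that:*

1. *$\text{Lower}_{\beta,k}(X)\le 2k\,m^{k-1}$ for every $\beta\ge1$;*
2. *every stateless $\alpha$-approximation algorithm selects $m^k$ centers from $X$ with probability at least $0.99$.*

Write $L=\text{Lower}_{9,k}(X)$. Since $2k\le4^{k-1}$, the number of centers in Theorem 2 is at least $L^{k/(k-1)}/(8k)$. For fixed $k$ and $\alpha$, it exceeds $L$ by a factor of at least $n^{1/(k+1)-o(1)}$. For $k=2$, one bit makes the difference between $\Omega(L^2)$ and $O(L\log^2n)$ centers. Our last result shows that the exponent is correct.

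**Theorem 3** *For $k\ge2$ and $0<\epsilon\le1$, there is a stateless $(2+\epsilon)$-approximation algorithm that, on every stream of $n\ge2$ points, selects $O\big(\epsilon^{-3}k\log^2n\cdot(L^{k/(k-1)}+kL)\big)$ centers with probability at least $0.99$.*

| Result | Approximation | Centers | Auxiliary memory |
|---|---|---|---|
| Bhattacharjee and Moshkovitz (2021) | $O(k^3)$ | $\mathrm{poly}(k,\log n)\cdot L$ | $n$ points |
| Bhattacharjee and Imola (2021) | $9$ | $O(k\log k\log^2n\cdot L)$ | $\tilde O(k)$ words |
| Theorem 1 | $2+\epsilon$ | $O(k\log^2n\cdot L)$ | one bit |
| Theorem 3 | $2+\epsilon$ | $O(k\log^2n\,(L^{k/(k-1)}+kL))$ | none |
| Theorem 2 (lower bound) | any constant | $\ge L^{k/(k-1)}/(8k)$ | none |

Table 1: Guarantees in arbitrary order, for constant $\epsilon$.

The results have two limitations. First, the stream in Theorem 2 repeats points and has a very large aspect ratio. We claim no lower bound for streams of distinct points or of bounded aspect ratio. Second, temporary space used while processing a single arrival is not counted. A direct implementation of Algorithm 1 takes $O(|S|^2)$ distance evaluations and $O(|S|)$ temporary words per arrival, so it is slower than the algorithm of Bhattacharjee and Imola. We have not optimized constants.

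### 1.2. Related Work

**No-substitution setting.** Hess and Sabato (2020), Moshkovitz (2021) and Hess et al. (2021) give algorithms for random arrivals. Liberty et al. (2016) and Bhaskara and Ruwanpathirana (2020) allow arbitrary order, with bounds that depend on the aspect ratio. We take two ideas from Bhattacharjee and Imola (2021). One is that sampling should depend on cluster sizes when the data form $k$ well-separated groups. The other is that jumps in scale yield the sequences counted by $\text{Lower}$. Our use of good points follows Bhattacharjee and Moshkovitz (2021).

**Online facility location.** Memoryless algorithms are a classical subject in online computation (Raghavan and Snir, 1994). Our basic selection rule is that of Meyerson (2001), which is stateless once a facility price is given. Fotakis (2011) studies memoryless algorithms that may also close facilities. In our problem no price is given, so it must be inferred from the centers. The halving step in Proposition 6 is a form of Meyerson's ring argument, and the same division into two kinds of selections appears in Cohen et al. (2026).

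**Streaming with limited memory.** Streaming clustering algorithms (Charikar et al., 2003; Braverman et al., 2011) and the online algorithm of Bhattacharjee et al. (2023) save space by discarding centers, which is forbidden here. We use the farthest-first traversal of Gonzalez (1985). We also let a subset of the centers act as an approximate counter in the manner of Morris (1978).

## 2. Preliminaries

A stream $X=(x_1,\dots,x_n)$ is a sequence of points in Euclidean space. It is fixed in advance and may contain repetitions. Let
$$\mathcal L(X,S)=\sum_t d(x_t,S)^2,\qquad \mathcal L_k(X)=\min_{|S|\le k}\mathcal L(X,S),$$
where the minimum is over arbitrary centers and $d(x,\emptyset)=\infty$. If a multiset $C$ has mean $c$, then
$$\mathcal L(C,\{s\})=\mathcal L(C,\{c\})+|C|\,d(s,c)^2.\tag{1}$$
An algorithm is an *$\alpha$-approximation* if, on every stream, its final set $S$ satisfies $\mathcal L(X,S)\le\alpha\mathcal L_k(X)$ with probability at least $0.95$.

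**Memory:** A $b$-bit algorithm starts with $S=\emptyset$ and all bits zero. When $x$ arrives, it uses fresh randomness to decide whether to replace $S$ by $S\cup\{x\}$ and how to update its bits. The distribution of this choice depends only on $S$, $x$ and the current bits. Thus a clock, or the order in which the centers were selected, would count as memory. A stateless algorithm is described by its selection probabilities $p(S,x)$.

**Lower Bounds:** Let $\text{diam}_m(S)$ be the least $r$ such that $S$ can be covered by $m$ sets of diameter at most $r$. An *$(\alpha,k)$-sequence* is a sequence $y_1,y_2,\dots$ such that, for all $i\ge2$,
$$d(y_i,\{y_1,\dots,y_{i-1}\})>\sqrt{i\alpha}\;\text{diam}_{k-1}(\{y_1,\dots,y_{i-1}\}).$$
$\text{Lower}_{\alpha,k}(X)$ is the greatest length of such a sequence of points of $X$, taken in any order. Under some ordering of $X$, every $\alpha$-approximation needs $\Omega(\text{Lower}_{\alpha,k}(X))$ centers (Bhattacharjee and Imola, 2021, Theorem 3). Our proofs use only the definition.

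**Farthest-First Traversal:** For a finite nonempty set $S$, let $z_1$ be its lexicographically first point. Let $z_{m+1}$ be the point of $S$ farthest from $\{z_1,\dots,z_m\}$, with ties broken lexicographically, and let $\delta_m(S)$ be its distance from that set. Put $\delta_m(S)=0$ for $m\ge|S|$.

If $|S|\ge k$, assign each point of $S$ to the nearest of $z_1,\dots,z_k$, with ties going to the lowest index. The resulting $k$ sets are the *cells* of $S$. Let $Q(S)=\delta_{k-1}(S)$.

**Lemma 4**

1. *For $m<|S|$, the points $z_1,\dots,z_{m+1}$ are pairwise at least $\delta_m(S)$ apart. For all $m\geq 1$, $\delta_m(S)\le\text{diam}_m(S)\le2\delta_m(S)$.*
2. *Suppose $S$ is partitioned into $k$ nonempty sets of diameter at most $r$, and points in different sets are at least $g>r$ apart. Then these sets are the cells of $S$, and $Q(S)\ge g$.*

**Proof** The numbers $\delta_m$ are nonincreasing, which gives the separation and hence $\delta_m\le \text{diam}_m$. The balls of radius $\delta_m$ around $z_1,\dots,z_m$ cover $S$, which gives the other inequality.

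For part 2, points of an unvisited set are at least $g$ from the traversal so far, while points of a visited set are within $r$ of it. So $z_1,\dots,z_k$ lie in different sets, and both claims follow. ∎

## 3. Algorithm Description

Fix $K=\lceil2\cdot10^9k/\epsilon^3\rceil$. All quantities below, apart from the bit $b$, are recomputed from $S$ at each arrival.

**The Threshold** Define
$$W(S)=\max_{m\ge k}2^{\sqrt{m/K}}\,\delta_m(S),\qquad V(S)=\max_{m\ge k}2^{\sqrt{m/K}}\,\text{diam}_m(S).$$
By default, the algorithm selects $x$ with probability $\min\{1,Kd(x,S)^2/W(S)^2\}$. The threshold $W$ rises when many well-separated centers accumulate, so it replaces a doubling counter.

The quantity $V$ is used only in the analysis. It never decreases when points are added to $S$, and $W\le V\le2W$. Both vanish exactly when $|S|\le k$.

**The Designated Cell** When the data form $k$ distant groups, we need to keep one group's share of the centers small. The *key* of a cell is the lexicographically least triple $(d(y,y'),y,y')$ over distinct points $y,y'$ in it. A singleton $\{y\}$ has key $(\infty,y,y)$. The *designated cell* $D(S)$ is the cell with the largest key. Let
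$$u(S)=|D(S)|-2^{\lfloor\log_2|D(S)|\rfloor},\qquad\gamma(S)=2^{1-u(S)/K}.$$
Thus $u$ is the amount by which $|D(S)|$ exceeds the preceding power of two.

**Algorithm 1: OneBitCluster**

1. $S\leftarrow\emptyset$, $b\leftarrow0$.
2. For each arriving point $x$:
   - (a) If $x\in S$, move to the next arrival. Otherwise, if $|S|\le k$, add $x$ to $S$ and move to the next arrival.
   - (b) Set $p\leftarrow\min\{1,\;Kd(x,S)^2/W(S)^2\}$.
   - (c) Call $x$ *throttled* if all three of the following hold:
     - $b=1$ or $u(S)=0$;
     - $D(S\cup\{x\})=D(S)\cup\{x\}$;
     - $Kd(x,S)^2\le\gamma(S)\,Q(S)^2$.
   - (d) If $x$ is throttled, set $p\leftarrow\min\{p,\gamma(S)\}$.
   - (e) With probability $p$, select $x$ as follows. If $x$ is throttled, set $b\leftarrow1$. If it is not throttled and $D(S\cup\{x\})\ne D(S)$, set $b\leftarrow0$. Then add $x$ to $S$.

**The Bit** A large value of $u$ shows that the designated group is heavy only if its latest centers were selected at decreasing rates. The bit records that they were.

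**Lemma 5** *If $b=1$, then for each integer $0\le j<u(S)$, the cell $D(S)$ contains a point that was selected while throttled, at a moment when $u$ was equal to $j$.*

**Proof** We use induction on the selections. Suppose that $b=1$ after a selection. If the selection was not throttled, then $b$, $D$ and $u$ are unchanged. If it was throttled, then the conclusion held beforehand, either by induction or because $u$ was $0$. The selected point joins $D$, and $u$ either increases by one or becomes $0$. ∎

## 4. Proof of Theorem 1

Part 3 holds by construction. Let $S_t$ be the set of centers after $t$ arrivals, and let $\lambda=\sqrt{\mathcal L_k(X)}$. If $\lambda=0$, there are at most $k$ distinct points and all are selected. So assume $\lambda>0$.

Let $C_1,\dots,C_k$ be optimal clusters, viewed as multisets, with sizes $n_i$ and means $c_i$. Write $c(x)$ for the mean of the cluster containing $x$. Every point satisfies $d(x,c(x))\le\lambda$.

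### 4.1. Proving a Bound on the Threshold

**Proposition 6** *With probability at least $0.99$, $V(S_n)\le480\lambda$.*

**Proof** Call the selection of $x_t$ *late* if $V(S_{t-1})>60\lambda$. Call it *redundant* if $d(x_t,S_{t-1})\le3d(x_t,c(x_t))$. At a late selection, $W(S_{t-1})>30\lambda$. Hence the expected number of late redundant selections is at most
$$\sum_t\frac{9K\,d(x_t,c(x_t))^2}{900\lambda^2}=\frac K{100}.$$
With probability at least $0.99$, there are at most $K$ of them. Assume this.

If the selection of $x$ is not redundant, then every earlier center $y$ satisfies $d(y,c(x))>2d(x,c(x))$. So the distances to $c_i$ of successive nonredundant selections from $C_i$ at least halve. For any integer $h\ge1$, all but the first $h$ of them lie within $2^{-h}\lambda$ of $c_i$.

Let $S'$ be the last of the sets $S_t$ with $V(S_t)\le60\lambda$. All selections in $S_n\setminus S'$ except the first are late. Therefore $S_n\setminus S'$ is covered by $1+K+k(h+1)\le K(h+3)$ sets of diameter at most $2^{1-h}\lambda$. By the definition of $V$, the set $S'$ is covered by $Kh^2$ sets of diameter at most $60\cdot2^{-h}\lambda$. Together these give
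$$\text{diam}_m(S_n)\le60\cdot2^{-h}\lambda\qquad\text{whenever }m\ge K(h+2)^2.$$

For $m\ge9K$, take $h=\lfloor\sqrt{m/K}\rfloor-2$ to obtain $2^{\sqrt{m/K}}\text{diam}_m(S_n)\le480\lambda$. For $k\le m<9K$, the same product is at most $8\cdot2\lambda$. ∎

### 4.2. Bounding the Approximation Factor

Let $R=(480\lambda)^2$. We first show that throttling never makes a selection probability too small.

**Lemma 7** *There is an event $E$ of probability at least $0.98$ on which every arrival $x\in C_i$, for every $i$, has selection probability at least*
$$\min\Big\{1,\ \frac{Kd(x,S)^2}{R},\ \frac K{8n_i}\Big\},$$
*where $S$ is the set of centers when $x$ arrives.*

**Proof** Consider the arrivals of $C_i$ that are selected while throttled with $\gamma\le K/(4n_i)$. By successive conditioning, any $K$ specified arrivals are all of this kind with probability at most $(K/4n_i)^K$. So the probability that at least $K$ such arrivals exist is at most
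$$\binom{n_i}K\Big(\frac K{4n_i}\Big)^K\le(e/4)^K\le\frac1{100k}.$$
Let $E$ be the event that this happens for no $i$ and that $V(S_n)\le480\lambda$.

On $E$ we always have $W(S)^2\le R$. It therefore remains only to bound $\gamma(S)$ when $x$ is throttled. If $Q(S)\le480\lambda$, the third condition in step (c) gives $\gamma(S)\ge Kd(x,S)^2/R$.

Suppose instead that $Q(S)>480\lambda$. Optimal clusters have diameter at most $2\lambda$, so each contains exactly one of $z_1,\dots,z_k$. Points in different optimal clusters are then more than $476\lambda$ apart. By Lemma 4, the cells of $S$ and of $S\cup\{x\}$ are their intersections with the optimal clusters. As $D(S)\cup\{x\}$ is a cell of $S\cup\{x\}$, we get $D(S)\subseteq C_i$.

If $\gamma(S)<\min\{1,K/(8n_i)\}$, then $u(S)>K$, and so $b=1$. Apply Lemma 5 with $j=u(S)-K,\dots,u(S)-1$. It gives $K$ arrivals of $C_i$ that were selected while throttled with $\gamma\le2\gamma(S)<K/(4n_i)$. This contradicts $E$. ∎

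**Proposition 8** *With probability at least $0.96$, $\mathcal L(X,S_n)\le(2+\epsilon)\lambda^2$.*

**Proof** Let $\eta=\epsilon/4$ and $\Lambda_i=\mathcal L(C_i,\{c_i\})$. Call an arrival $x\in C_i$ *good* if $d(x,c_i)^2\le(1+\eta)\Lambda_i/n_i$. By Markov's inequality, at least $\eta n_i/(1+\eta)\ge\epsilon n_i/5$ arrivals of $C_i$ are good. Define
$$Y_i=n_i\min_{x\in C_i\text{ good}}d(x,S_n)^2.$$

Fix $0<y\le R/8$, and suppose that $E$ holds and $Y_i>y$. Then every good arrival of $C_i$ had selection probability at least $\min\{1,Ky/(Rn_i)\}$ and was nevertheless rejected. Successive conditioning bounds the probability of this last event, and gives
$$\Pr[E\text{ and }Y_i>y]\le\exp\Big(-\frac{\epsilon Ky}{5R}\Big).$$

Taking $y=R/8$, the probability that $E$ holds and some $Y_i$ exceeds $R/8$ is at most $ke^{-\epsilon K/40}\le0.01$. Integrating over $y$ gives
$$\mathbb E[\mathbf 1_E\min\{Y_i,R/8\}]\le\frac{5R}{\epsilon K}.$$
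By Markov's inequality and a union bound, with probability at least $0.96$,
$$\sum_iY_i\le\frac{500kR}{\epsilon K}\le\eta^2\lambda^2.$$

For each $i$, some $s\in S_n$ satisfies $\sqrt{n_i}\,d(s,c_i)\le\sqrt{(1+\eta)\Lambda_i}+\sqrt{Y_i}$. By (1) and the triangle inequality in $\mathbb R^k$,
$$\mathcal L(X,S_n)\le\lambda^2+\big(\sqrt{1+\eta}\,\lambda+\eta\lambda\big)^2\le(2+4\eta)\lambda^2.\qquad∎$$

### 4.3. Bounding the Center Complexity

If $n<K$, the bound is trivial, so assume $n\ge K$. With probability at least $0.99$, the following event holds:

> $(\ast)$ No arrival whose selection probability is at most $1/(100n)$ is selected.

The rest of this section assumes $(\ast)$ and is deterministic. Let $s_1,s_2,\dots$ be the centers in order of selection. Put
$$S^i=\{s_1,\dots,s_i\},\qquad V_i=V(S^i),\qquad \ell=\lceil\log_2n\rceil,\qquad M=64K\ell^2+1.$$

**Lemma 9** *Whenever the indices are in range:*

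1. *$d(s_{i+1},S^i)\ge V_i/n^2$;*
2. *$V_{i+M}\ge n^6V_i$;*
3. *$d(s_j,S^{j-1})\ge n^4V_i$ for all $j>i+M$.*

**Proof** Part 1 is trivial for $i\le k$. For $i>k$, $(\ast)$ gives $Kd(s_{i+1},S^i)^2>W(S^i)^2/(100n)$. Hence $d(s_{i+1},S^i)\ge V_i/(20n)\ge V_i/n^2$.

By part 1 and the monotonicity of $V$, the points $s_{i+1},\dots,s_{i+M}$ are pairwise at least $V_i/n^2$ apart. So $V_{i+M}\ge2^{8\ell}\,\text{diam}_{M-1}(S^{i+M})\ge n^6V_i$. Part 3 follows from the first two. ∎

Call an index $a>k$ *split* if $\text{diam}_{k-1}(S^a)>n^3V_a$. The next lemma is the purpose of throttling.

**Lemma 10** *If $a$ is split, then $|D(S^a)|\le M$.*

**Proof** Let $A_1,\dots,A_k$ be the cells of $S^a$. Each point is within $\delta_k(S^a)\le V_a$ of the traversal point of its cell, and $Q(S^a)>n^3V_a/2$. So cells have diameter at most $2V_a$, and points in different cells are at least $n^2V_a$ apart.

Let $i_0$ be the first index for which $S^{i_0}$ meets every $A_j$. By Lemma 4, for $i_0\le i\le a$ the cells of $S^i$ are the sets $A_j\cap S^i$. Moreover, for $i_0\le i<a$,
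$$Q(S^i)\ge n^2V_a\qquad\text{and}\qquad d(s_{i+1},S^i)\le2V_a.\tag{2}$$
Relabel so that $D(S^a)=A_1$. Let $i_1\ge i_0$ be the least index such that $D(S^i)=A_1\cap S^i$ for all $i_1\le i\le a$.

**Claim 1:** $|A_1\cap S^{i_1}|\le4K\ell^2+1$.

If $i_1=i_0$, then some cell of $S^{i_1}$ is a singleton, and so the designated cell is a singleton too.

Otherwise, selecting $s_{i_1}$ moved the designation from some other cell to $A_1$. Adding a point to a cell never raises its key, so the key of that other cell must have strictly decreased. Thus $s_{i_1}$ joined that cell and belongs to its new closest pair. By Lemma 9, this pair is at distance at least $V_{i_1-1}/n^2$.

The cell $A_1\cap S^{i_1}$ has a larger key, so its points are pairwise at least that far apart. It is also contained in $S^{i_1-1}$. If it has $m+1$ points with $m\ge k$, then
$$V_{i_1-1}\ge2^{\sqrt{m/K}}\,V_{i_1-1}/n^2>0,$$
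which gives $m\le4K\ell^2$. If $m<k$, the claim is immediate.

**Claim 2:** Let $P$ be the least power of two exceeding $4K\ell^2$, and let $U=2K\ell$. Then $|A_1|\le P+U$.

Suppose not. By Claim 1, $|A_1\cap S^i|=P$ for some $i\in[i_1,a]$, and at least $U+1$ further points of $A_1$ are selected afterwards. Since $U<P$, the first $U+1$ of them arrive when $u=0,1,\dots,U$ respectively. We check that each is throttled.

- The second condition of step (c) holds by the choice of $i_1$.
- The third follows from (2), because $\gamma\ge2^{1-2\ell}\ge1/(2n^2)\ge4K/n^4$.
- The first holds for the first of these points, because $u=0$. Each throttled selection sets $b=1$, and selections in other cells change neither $D$ nor $b$. So it also holds for the later points.

The last of these points therefore had selection probability at most $2^{1-2\ell}\le2/n^2\le1/(100n)$. This contradicts $(\ast)$.

The lemma follows, since $P+U\le10K\ell^2\le M$. ∎

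**Putting it all together:**

**Proposition 11** *If $(\ast)$ holds, then $|S_n|\le12M\cdot\text{Lower}_{9,k}(X)$.*

**Proof** Let $a_j=3Mj$ and $J=\lfloor|S_n|/(3M)\rfloor-1$. We may assume $J\ge1$. For $1\le j\le J$, let
$$B_j=\{s_i:a_j+M<i\le a_{j+1}\}.$$
These blocks are disjoint and have $2M$ points each.

Let $F$ be the union of the sets $D(S^{a_j})$ over those $j\le J$ for which $a_j$ is split. By Lemma 10, $|F|\le JM$. So at least $J/2$ blocks contain a point outside $F$. Choose one such point from each of these blocks.

For every $j\le J$ we have
$$\text{diam}_{k-1}(S^{a_j}\setminus F)\le n^3V_{a_j}.$$
If $a_j$ is not split, this holds by definition. If it is split, a whole cell has been removed, and the other $k-1$ cells have diameter at most $2V_{a_j}$.

Consider the point chosen from $B_j$. All previously chosen points lie in $S^{a_j}\setminus F$. By Lemma 9, its distance from them is at least $n^4V_{a_j}>\sqrt{9n}\cdot n^3V_{a_j}$. So the chosen points form a $(9,k)$-sequence, and $J\le2\,\text{Lower}_{9,k}(X)$. Finally, $|S_n|<3M(J+2)$. ∎

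Since $M=O(\epsilon^{-3}k\log^2n)$, Propositions 8 and 11 prove Theorem 1.

## 5. Proof of Theorem 2

The idea is clearest for $k=2$. The stream consists of $m$ groups that arrive one after another, each a rapidly spreading sequence of $m$ points. A $(\beta,2)$-sequence cannot use many points from many groups, so $\text{Lower}_{\beta,2}(X)=O(m)$.

A stateless algorithm, however, cannot tell whether the current group arrived last or first. Had it arrived first, each of its centers would have been selected after only a few copies. The group would then be light, and a moderate number of copies of its next point would force another selection. The algorithm must act in the same way in both histories, so it selects all $m^2$ points.

### 5.1. Constructing the Stream

Let
$$h=\lceil\log_{10}(100m^k)\rceil,\qquad T=\lceil3\alpha mh\rceil,\qquad N(\Delta)=(mh+1)(2\alpha h\Delta^2)^{m^k}.$$

A *word* is an element of $\{0,\dots,m-1\}^k$, and words are ordered lexicographically. A *node* is a nonempty string of at most $k$ such digits whose last digit is nonzero. A node $v$ *precedes* a node $v'$ if $v'$ is a proper prefix of $v$, or if $v$ has the smaller digit at the first position where they differ. This is the post-order of the prefix tree.

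We assign scales to the nodes in this order. The first node has $\Delta(v)=1$. For each node, set
$$\sigma(v)=\Delta(v)\sqrt{2\alpha N(\Delta(v))},\tag{3}$$
and give the next node $v'$ the value $\Delta(v')=2\sigma(v)$. Each scale $\sigma(v)$ is at least $20$, and at least $20$ times the previous one.

For a word $w$, let $x_w\in\mathbb R$ be the sum of $\sigma(v)$ over all nodes $v$ that are prefixes of $w$. The stream $X$ lists the points $x_w$ in lexicographic order, with each point repeated $hT$ times. Its length is $m^khT=O(\alpha k^2m^{k+1}\log^2m)$.

Suppose that $w'<w$ first differ at position $i$. Call the node $v=w_1\cdots w_i$ their *separator*. Apart from $\sigma(v)$, the terms of $x_w-x_{w'}$ that do not cancel belong to distinct nodes preceding $v$. Hence
$$0.9\,\sigma(v)\le x_w-x_{w'}\le1.1\,\sigma(v).\tag{4}$$
In particular, distinct points are at least $1$ apart.

Let $S_w=\{x_{w'}:w'<w\}$. It is the disjoint union of the sets
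$$A_i(w)=\{x_{w'}:w'\text{ agrees with }w\text{ before position }i,\ w'_i<w_i\},\qquad1\le i\le k.$$

**Lemma 12** *Let $w$ be a nonzero word, and let $v$ be the node obtained by deleting its trailing zeros.*

1. *Each $A_i(w)$ has diameter at most $\Delta(v)$.*
2. *$d(x_w,S_w)\ge0.9\,\sigma(v)$, and every point of $A_k(w)$ is within $1.1\,\sigma(v)$ of $x_w$.*

**Proof** If $A_i(w)$ is nonempty, then $w_i>0$, so $v$ has length at least $i$. The separator of two words represented in $A_i(w)$ agrees with $v$ before position $i$ and has a smaller digit there. It therefore precedes $v$, and (4) gives part 1.

The separator of $w$ and any earlier word is a prefix of $v$, so its scale is at least $\sigma(v)$. For words represented in $A_k(w)$, it equals $v$. This gives part 2. ∎

### 5.2. Bounding the Parameter Lower

**Lemma 13** *For every $\beta\ge1$, $\text{Lower}_{\beta,k}(X)\le2km^{k-1}$.*

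**Proof** Let $Y$ be the set of points of a $(\beta,k)$-sequence. We claim that every $x_w\in Y$ has a position $i$ with $|Y\cap A_i(w)|\le1$.

Suppose this fails for some $w$. Then $w_k>0$, so $w$ is a node. Choose a pair of points from $Y\cap A_i(w)$ for each $i<k$. As a $k$th pair, take $x_w$ and a point of $Y\cap A_k(w)$. By Lemma 12, the two points of each pair are within $1.1\,\sigma(w)$ of each other. The separator of two points from different pairs is a proper prefix of $w$, so by (4) such points are at least $18\,\sigma(w)$ apart.

Consider whichever of these $2k$ points comes last in the sequence. It is within $1.1\,\sigma(w)$ of a predecessor. Its predecessors include a point from each of the $k$ pairs, so their $(k-1)$-fold diameter is at least $18\,\sigma(w)$. This contradicts the definition of a $(\beta,k)$-sequence, and proves the claim.

Now fix $i$. If $x_w\in Y$ and $|Y\cap A_i(w)|\le1$, then $w_i$ is one of the two smallest $i$th digits among the words represented in $Y$ that begin with $w_1\cdots w_{i-1}$. There are at most $2m^{k-1}$ such words $w$. Summing over $i$ completes the proof. ∎

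### 5.3. Forcing Every Selection

Fix a stateless $\alpha$-approximation with selection probabilities $p(S,x)$. All sets below are subsets of the $m^k$ points $x_w$.

Say that a stream $H$ *builds* $S$ if all its points lie in $S$ and the algorithm, run on $H$, ends with exactly $S$ with probability at least $1-|S|\,10^{-h}$. This probability is at least $0.99$. The empty stream builds $\emptyset$. We write $Hx^r$ for $H$ followed by $r$ copies of $x$.

The next lemma transfers an obligation from one history to another. It is the only place where we use statelessness.

**Lemma 14** *Suppose that $H$ builds $S$, that $x\notin S$, and that $r\,d(x,S)^2>\alpha\mathcal L_k(Hx^r)$. Then for every stream $H'$ that builds $S$, the stream $H'x^{hr}$ builds $S\cup\{x\}$.*

**Proof** With probability at least $0.99(1-p(S,x))^r$, the run on $Hx^r$ ends with $S$. Its cost then exceeds $\alpha\mathcal L_k(Hx^r)$. This can happen with probability at most $0.05$, so $(1-p(S,x))^r\le1/10$. Whatever history led to $S$, the algorithm therefore rejects $hr$ consecutive copies of $x$ with probability at most $10^{-h}$. ∎

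**Lemma 15** *For every word $w$, some stream $H$ builds $S_w$ and satisfies $T\,d(x_w,S_w)^2>\alpha\mathcal L_k(Hx_w^T)$.*

**Proof** For the zero word, take the empty stream. Otherwise let $v$ be as in Lemma 12, and write $\Delta=\Delta(v)$ and $\sigma=\sigma(v)$. We construct $H$ in two stages, applying Lemma 14 with $H'=H$ for each new point.

*Stage 1: build $A_k(w)$ with few copies.* List the points of $A_k(w)$ in increasing order, $h$ times each. We check the hypothesis of Lemma 14 with $r=1$.

For the first point, it holds because $d(x,\emptyset)=\infty$. When a later point $x_{w'}$ is reached, $w'$ is a node and the set built so far is $A_k(w')$. As $k\ge2$, we may place one center at $x_{w'}$ and another in $A_k(w')$. By Lemma 12 and (3),
$$\alpha\mathcal L_k(Hx_{w'})\le\alpha mh\,\Delta(w')^2\le\sigma(w')^2/2<d(x_{w'},A_k(w'))^2.$$

*Stage 2: add the rest of $S_w$.* Take the remaining points in any order. Let $x$ be the next one, and let $H$ be the stream so far. Place one center in each nonempty $A_i(w)$, using $x$ as the center of its own set. This shows that $\mathcal L_k(Hx^r)\le|H|\Delta^2$ for every $r$.

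Distinct points are at least $1$ apart, so Lemma 14 applies with $r=\lfloor\alpha|H|\Delta^2\rfloor+1$. Appending $hr$ copies of $x$ multiplies $|H|+1$ by at most $2\alpha h\Delta^2$. After at most $m^k$ such steps, $H$ builds $S_w$ and $|H|\le N(\Delta)$.

To bound the optimal cost, place one center at $x_w$ and one in each nonempty $A_i(w)$ with $i<k$. At most $mh$ entries of $H$ lie in $A_k(w)$. By Lemma 12 and (3),
$$\mathcal L_k(Hx_w^T)\le N(\Delta)\Delta^2+mh(1.1\sigma)^2\le2mh\sigma^2.$$
On the other hand, $T\,d(x_w,S_w)^2\ge3\alpha mh(0.9\sigma)^2>2\alpha mh\sigma^2$. ∎

**Putting it all together:** By Lemmas 14 and 15, appending $hT$ copies of $x_w$ to any stream that builds $S_w$ gives a stream that builds $S_w\cup\{x_w\}$. By induction on $w$, the stream $X$ builds the set of all $m^k$ points. Together with Lemma 13, this proves Theorem 2. ∎

## Appendix A. Proving Theorem 3

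We begin with a combinatorial lemma. Let $\Pi_0,\Pi_1,\dots,\Pi_J$ be partitions, where $\Pi_j$ divides $[j]=\{1,\dots,j\}$ into at most $k$ parts. Assume that each part of $\Pi_{j-1}$ lies inside a part of $\Pi_j$. Call $Y\subseteq[J]$ *thin* if, for every $j\in Y$, the set $Y\cap[j-1]$ meets at most $k-1$ parts of $\Pi_{j-1}$.

**Lemma 16** *Let $k\ge2$. If every thin set has size at most $L$, then $J\le L^{k/(k-1)}+4kL$.*

**Proof** The *leader* of a part is its least element. Let $G_t$ be the set of leaders of $\Pi_t$. Let $A(j)$ be the set of leaders of the parts that contain $j$ in $\Pi_j,\dots,\Pi_J$.

The leader of the part containing $j$ never increases, and a non-leader never becomes a leader. So $A(j)\subseteq G_j$, and $|A(j)|\le k$. Also, once $g$ leads the part containing $j$, the two stay together. Hence
$$g\in A(j)\quad\Longrightarrow\quad A(j)\cap[g]=A(g).\tag{5}$$
Call $j$ *tight* if $A(j)=G_{j-1}$ and this set has $k$ elements.

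**Claim 1:** At most $4kL$ indices are not tight.

Mark each index independently with probability $1/k$. Let $Y$ consist of the indices $j$ that satisfy both of the following:

- $A(j)$ has no marked element;
- $|G_{j-1}|<k$, or $G_{j-1}$ has a marked element.

A part with a marked leader contains no element of $Y$, so $Y$ is thin. If $j$ is not tight, then either $|G_{j-1}|<k$ or $G_{j-1}$ has an element outside $A(j)$. In both cases, $j\in Y$ with probability at least $(1-1/k)^k/k\ge1/(4k)$. Taking expectations proves the claim.

**Claim 2:** The number $J_0$ of tight indices is at most $L^{k/(k-1)}$.

Assume $J_0>0$. Give each tight index $j$ the label $(g_1,\dots,g_k,j)$, where $g_1<\dots<g_k$ are the elements of $A(j)$. Let $\nu_r(j)$ be the number of labels that agree with this one in their first $r$ entries. Then $\nu_1(j)\le J_0$ and $\nu_{k+1}(j)=1$.

Fix $r\in[k]$. For each label prefix of length $r$, choose one extension of length $r+1$, with probability proportional to the number of labels that begin with it. Let $Y_r$ be the set of tight indices whose prefix of length $r+1$ is chosen.

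We show that $Y_r$ is thin. Let $j\in Y_r$ have label $(g_1,\dots,g_k,j)$. Suppose that some $i\in Y_r$ lies in the part of $\Pi_{j-1}$ led by $g_r$. By (5), the labels of $i$ and $j$ agree in their first $r$ entries, and hence in their first $r+1$ entries.

If $r=k$, this says that $i=j$, which is impossible. If $r<k$, then $g_{r+1}\in A(i)$. As $g_{r+1}>g_r$, it led the part containing $i$ at some time before $j-1$. So in $\Pi_{j-1}$ it lies in the part led by $g_r$, which contradicts $g_{r+1}\in G_{j-1}$. Thus $Y_r$ misses a part of $\Pi_{j-1}$, and it is thin.

By the inequality of arithmetic and geometric means,
$$kL\ge\sum_{r=1}^k\mathbb E|Y_r|=\sum_{j\text{ tight}}\sum_{r=1}^k\frac{\nu_{r+1}(j)}{\nu_r(j)}\ge\sum_{j\text{ tight}}k\,\nu_1(j)^{-1/k}\ge kJ_0^{1-1/k}.$$
This proves Claim 2 and the lemma. ∎

**Proof (Theorem 3)** Run Algorithm 1 without ever declaring a point throttled. The bit is then never used, so this algorithm is stateless. The proofs of Proposition 6, Lemma 7 and Proposition 8 still apply, with the throttled case now vacuous. So the algorithm is a $(2+\epsilon)$-approximation.

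For the center complexity, assume $n\ge K$ and $(\ast)$ as in Section 4.3. Lemma 9 still holds, because its proof does not use throttling. Let $J=\lfloor|S_n|/(3M)\rfloor$, and put $y_j=s_{3Mj}$ and $v_j=V_{3Mj}>0$ for $1\le j\le J$. Then
$$\text{diam}_k(\{y_1,\dots,y_j\})\le v_j,\qquad v_{j+1}\ge n^6v_j,\qquad d(y_{j+1},\{y_1,\dots,y_j\})\ge n^4v_j.$$

Identify each index $j$ with the point $y_j$. We construct nested partitions $\Pi_j$ whose parts have diameter at most $2v_j$, starting from $\Pi_1=\{\{1\}\}$. Given $\Pi_{j-1}$, choose a representative of each part. Divide these representatives, together with $y_j$, into at most $k$ sets of diameter at most $v_j$, and let each old part follow its representative. The new parts have diameter at most $v_j+4v_{j-1}\le2v_j$.

Since $n^4>2\sqrt{9n}$, the points of any thin set form a $(9,k)$-sequence. Lemma 16, with $L=\text{Lower}_{9,k}(X)$, now gives
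$$|S_n|<3M(J+1)=O\big(\epsilon^{-3}k\log^2n\cdot(L^{k/(k-1)}+kL)\big).\qquad∎$$
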